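# A short proof of the cover–path theorem for monotone matrices with consecutive ones

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schöbel showed that the covers of a strictly monotone matrix with the consecutive ones property, without zero rows or columns, are exactly the $s$-$t$-paths of a certain acyclic digraph. We give a self-contained proof consisting of one short lemma and one chain of equivalences. It treats both directions and all three types of edges at once, and it needs only weak monotonicity. The same point of view proves the path formula for the bicriteria problem without induction.

## 1 Introduction

A *cover* of a zero-one matrix is a set of columns in which every row has at least one entry equal to one. Finding a cheapest cover is NP-hard in general [GJ79]. If the ones of each row form a single block, the matrix has the *consecutive ones property*. It is then totally unimodular, and the problem can be solved by linear programming [NW88].

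Schöbel [Sch05] gave a combinatorial treatment of this case. After deleting redundant rows and sorting the others, the blocks move strictly to the right from each row to the next. For such a matrix she defines a digraph $G_1$ from the first and last one of each column, which presupposes that no column is zero. Her main result [Sch05, Theorem 1] identifies the covers, minimal or not, with the $s$-$t$-paths of $G_1$.

Her proof is the only earlier proof of this statement that we know. It consists of two arguments by contradiction. The first takes a minimal uncovered row and a maximal column covering the preceding row, and then distinguishes two cases. The second checks three types of edges separately. Both rely on an auxiliary lemma, stated without proof, about the transposed matrix and the outermost columns of a cover.

The proof below needs none of these steps. We show that two neighbouring chosen columns fail to form an edge exactly when the block of some row fits strictly between them. The theorem follows at once.

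The ingredients have precedents.

- A set of points misses an interval exactly when the interval lies in one of its gaps. This observation is folklore and underlies the usual dynamic program for hitting intervals. We do not claim it as new. It leads to a digraph defined from the rows, whereas $G_1$ is defined from the columns.
- Our Lemma 1 expresses the staircase shape of the *monotone consecutive arrangements* of Sen and Sanyal [SS94]. Essentially the same description of the intervals through a given point is used by Brank and Hočevar [BH26, Section 4.1].
- Liu and Wang [LW23, Section 3.1] solve the optimization problem by exchanging points and intervals, and also by a direct recursion. They compute an optimal cover and do not describe all covers.

Our contribution is the simplification: the first two facts, together with a suitable convention for $s$ and $t$, already make up a complete proof. No cited result is used in it.

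Section 2 fixes the notation and proves the lemma. Section 3 proves the theorem. Section 4 deals with matrices that are not monotone and with the bicriteria problem, and Section 5 concludes.

## 2 Notation and a basic property

Let $A=(a_{ij})$ be a zero-one matrix with rows $\mathcal M=\{1,\dots,m\}$ and columns $\mathcal N=\{1,\dots,n\}$, where $m,n\ge 1$. Throughout, $A$ has the consecutive ones property and no zero row. Thus each row $i$ has a *block* $\{s_i,\dots,e_i\}$, with $1\le s_i\le e_i\le n$, such that

$$a_{ij}=1\iff s_i\le j\le e_i .$$

A set $P\subseteq\mathcal N$ is a cover if it meets every block. The matrix is *monotone* if $s_1\le\dots\le s_m$ and $e_1\le\dots\le e_m$. It is *strictly monotone* if all these inequalities are strict.

If $A$ has no zero column, we write, as in [Sch05],

$$\bar s_j=\min\{i: a_{ij}=1\},\qquad \bar e_j=\max\{i: a_{ij}=1\}\qquad (j\in\mathcal N).$$

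We add the conventions

$$\bar e_0=0,\qquad \bar s_{n+1}=m+1 .$$

The lemma says that a block lies to the right of a column exactly when its row lies below the last one of that column, and symmetrically for left and above.

**Lemma 1** *Let $A$ be monotone, without zero rows or columns. For $i\in\mathcal M$, $0\le j\le n$ and $1\le k\le n+1$,*

$$j<s_i\iff \bar e_j<i,\qquad\text{and}\qquad e_i<k\iff i<\bar s_k .$$

Proof: For $j=0$ both sides of the first equivalence are true. Otherwise let $r=\bar e_j$, so that $s_r\le j\le e_r$. If $i\le r$, then $s_i\le s_r\le j$. If $i>r$, then $j\le e_r\le e_i$ but $a_{ij}=0$, so $j<s_i$.

Reversing the order of both the rows and the columns preserves monotonicity and turns the first equivalence into the second.

QED

## 3 Covers and paths

The digraph $G_1$ of [Sch05] has the nodes $\mathcal N\cup\{s,t\}$ and, with $j,k$ ranging over $\mathcal N$, the edges

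$$E_1=\{(j,k): j<k,\ \bar s_k\le \bar e_j+1\}\ \cup\ \{(s,k):\bar s_k=1\}\ \cup\ \{(j,t):\bar e_j=m\}.$$

We number the terminals $s=0$ and $t=n+1$. With the conventions of Section 2, the definition reads

$$E_1=\{(j,k): 0\le j<k\le n+1,\ \bar s_k\le\bar e_j+1\}. \tag{1}$$

The pair $(s,t)$ belongs to neither set, since $m\ge1$.

For $P\subseteq\mathcal N$, call $(j,k)$ a *step* of $P$ if $j<k$ are neighbours in the increasing list of $P\cup\{s,t\}$. All edges point towards larger numbers. Hence $P\cup\{s,t\}$ is the node set of an $s$-$t$-path exactly when every step of $P$ is an edge, and the path is then unique.

**Theorem 1** *Let $A$ be a monotone matrix with the consecutive ones property, without zero rows or columns. A set $P\subseteq\mathcal N$ is a cover if and only if $P\cup\{s,t\}$ is the node set of an $s$-$t$-path in $G_1$.*

Proof: A block is an interval lying strictly between $s$ and $t$. It therefore avoids $P$ exactly when it lies strictly between the two ends of a step. Using this, then Lemma 1, and then (1), we get

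$$
\begin{aligned}
P\text{ is not a cover}
&\iff j<s_i\text{ and }e_i<k\ \text{ for some step }(j,k)\text{ and some row }i\\
&\iff \bar e_j<i<\bar s_k\ \text{ for some step }(j,k)\text{ and some row }i\\
&\iff \text{some step }(j,k)\text{ is not an edge.}
\end{aligned}
$$

For the last line, note that every integer strictly between $\bar e_j\ge0$ and $\bar s_k\le m+1$ is a row index.

QED

Theorem 1 of [Sch05] is the strictly monotone case. To pass to optimization, let column $k$ have a real cost $c_k$, put $c_t=0$, and give the edge $(j,k)$ the length $c_k$. The length of an $s$-$t$-path is then the cost of its inner nodes, which gives the following.

**Corollary 1** *Under the assumptions of Theorem 1, the cheapest covers are exactly the sets of inner nodes of the shortest $s$-$t$-paths in $G_1$.*

The proof also tells us which rows are left uncovered: they are the rows $i$ with $\bar e_j<i<\bar s_k$ for some step $(j,k)$. The example matrix of [Sch05],

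$$A=\begin{pmatrix}1&1&1&0&0&0\\0&1&1&1&0&0\\0&0&1&1&1&0\\0&0&0&0&1&1\end{pmatrix},$$

has $(\bar s_1,\dots,\bar s_6)=(1,1,1,2,3,4)$ and $(\bar e_1,\dots,\bar e_6)=(1,2,3,3,4,4)$. All steps of $\{2,5\}$ are edges, so this set is a cover. For $\{1,5\}$ only the step $(1,5)$ fails, and $\bar e_1<2<\bar s_5$ shows that row 2 is the uncovered row.

## 4 Non-monotone matrices and the bicriteria problem

This section is not needed for Theorem 1. We now drop monotonicity and allow zero columns.

Theorem 1 does not hold for $G_1$ without monotonicity. If the rows of $A$ are $(1,1)$, $(0,1)$, $(1,1)$, then $(s,1,t)$ is a path in $G_1$, although $\{1\}$ is not a cover. The first equivalence of the proof does remain valid. The covers are therefore the $s$-$t$-paths of the folklore digraph on $\{0,\dots,n+1\}$ in which $j<k$ are joined whenever no block lies strictly between them. This gives a shortest path formulation without sorting or deleting rows. Lemma 1 shows that this digraph equals $G_1$ under the assumptions of Theorem 1.

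In the bicriteria problem each row $i$ has a weight $w_i$, and the weight of the covered rows is traded against the number of chosen columns. Let $\mathcal M_j=\{i: s_i\le j\le e_i\}$ for $0\le j\le n+1$, so that $\mathcal M_s=\mathcal M_t=\emptyset$. For $j<k$ put

$$w_{jk}=\sum_{i\in\mathcal M_k\setminus\mathcal M_j}w_i .$$

The next statement is [Sch05, Theorem 3], which is proved there by induction on $|P|$. The same increments appear in the recursion of Chrobak, Golin, Lam and Nogneng [CGLN14, Section 4].

**Theorem 2** *Let $A$ have the consecutive ones property and no zero row, and let $P\subseteq\mathcal N$. The total weight of the rows covered by $P$ equals the sum of $w_{jk}$ over the steps $(j,k)$ of $P$.*

Proof: For $j<k$ we have $i\in\mathcal M_k\setminus\mathcal M_j$ if and only if $j<s_i\le k\le e_i$. Given a row $i$, exactly one step satisfies $j<s_i\le k$. Its end $k$ is the least element of $P\cup\{t\}$ that is at least $s_i$, so $k\le e_i$ holds exactly when $P$ covers row $i$. Hence each covered row is counted once, and no other row is counted.

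QED

## 5 Conclusion

For a monotone matrix without zero rows or columns, the inequality defining the edges of $G_1$ says that no block fits between two columns. Read in this way, the correspondence between covers and paths is a single chain of equivalences, and strict monotonicity is not needed. We have not treated the decomposable problems of [Sch05, Section 5]. There a row may have several blocks, so an uncovered row need not lie within one step.
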